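# Aperiodic ground states in the coordinated optimization of two visual cortical maps near threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation preference (OP) maps in the visual cortex are aperiodic and contain close to π pinwheels per hypercolumn. Reichl et al. studied a model in which the OP map is optimized together with an ocular dominance (OD) map. The optima they found were stripes and pinwheel crystals, and their simulations suggested that optima stay periodic when the two wavelengths differ. We show that the same model has aperiodic optima.

We combine its two product-type coupling energies and minimize the near-threshold OP energy over arbitrarily many Fourier modes, with the OD map fixed at strongly biased hexagons. The low order coupling lies in an explicit interval, and the ratio of OP to OD wavelength is any number in (0,2) outside a finite set. Above a sharp threshold in the high order coupling, every ground state has exactly six modes. For all but countably many ratios, its pinwheels have positive density and no translational period. In one of two degenerate classes of ground states, the density can be tuned arbitrarily close to π.

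For an explicit range of biases, the global minimizers of the full two-field energy converge locally to these patterns in the successive limits of large domains, small amplitude and weak backreaction. We also prove a converse for the near-threshold energy. Outside eleven wavelength ratios, no combination of the five lowest order couplings to OD stripes or hexagons has a ground state with pinwheels.

## Author Summary

Can an irregular cortical map be the optimal response to a regular one? Earlier work on two interacting maps suggested that it cannot. We prove that, close to the onset of pattern formation, it can. A hexagonal map of eye dominance favors three families of orientation stripes. In a suitable parameter range, the interaction makes it cheaper to superimpose all three than to choose one. For most ratios of the two column spacings, the superposition never repeats.

## Introduction

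Pinwheels are the points of an OP map around which all orientations are represented. They do not lie on a lattice, and in several distantly related species their density is close to π [4]. Models with long-range interactions within the OP map reproduce these properties [4–6]. An alternative explanation is that irregularity arises from the conflicting demands of several maps.

Reichl et al. [1], extending [3], made this alternative precise. They classified local inter-map coupling energies by symmetry and calculated optima for equal OP and OD wavelengths, using modes in three directions. Their pinwheel-rich optima were crystals, and none had the observed density. In a numerical sequel [2] they detuned the wavelengths, again obtained regular patterns, and concluded that the periodicity of two-map optima is robust to detuning.

Three questions about the limits of this model remain:

i) Can its coupling energies produce an aperiodic optimum from a single periodic OD map?

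ii) Can such an optimum have a pinwheel density near π?

iii) Do the lowest order energies suffice?

Near threshold, we answer i) and ii) positively, for strongly biased OD hexagons and suitable couplings and wavelengths. We answer iii) negatively outside eleven wavelength ratios.

First we set up the near-threshold problem with no restriction on the number or directions of modes, and treat the low order energies (Theorem 1). Second we add the high order product-type energy, calculate the ground states (Theorem 2) and analyze their pinwheels (Theorem 3). Finally we derive these ground states from the full energy of both fields (Theorem 4). The longer arguments are given in Methods.

## Results

### The two-map model

The OP map is a complex field $z$ and the OD map a real field $o$. A *pinwheel* is a simple zero of $z$. We take the OP wavenumber to be 1 and the OD wavenumber to be $q=\Lambda_z/\Lambda_o$. Pinwheel densities are counted per area $\Lambda_z^2=(2\pi)^2$, and $\langle\cdot\rangle$ denotes the spatial mean. The dynamics of [1] is the gradient descent of

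$$E=\Big\langle |(1+\Delta)z|^2-r_z|z|^2+\tfrac12|z|^4+\tfrac12\big((q^2+\Delta)o\big)^2-\tfrac12r_oo^2+\tfrac14o^4-\gamma o+U\Big\rangle. \tag{1}$$

Here $\gamma$ is the OD bias. Our example uses the two product-type energies of [1],

$$U=\alpha\,o^2|z|^2+\tau\,o^4|z|^4. \tag{2}$$

### The optimization problem near threshold

We express the parameters through an OD amplitude $B$, a relative bias $d$, a backreaction parameter $\kappa$ and two effective couplings $a,b$:

$$r_o=(3d^2-6d+15)B^2,\quad \gamma=(dB)^3+(q^4-r_o)dB,\quad r_z=\kappa B^2,\quad \alpha=a\kappa,\quad \tau=b/B^4. \tag{3}$$

Substituting $o=B(d-u)$ and $z=\sqrt{r_z}\,Z$ gives

$$\frac{E-\text{const}}{B^4}=\Big\langle \frac{((q^2+\Delta)u)^2}{2B^2}+\frac{\kappa|(1+\Delta)Z|^2}{B^2}+\Phi(u)+\kappa^2\Psi(u,Z)\Big\rangle, \tag{4}$$

where

$$\Phi=\tfrac12(6d-15)u^2-du^3+\tfrac14u^4,$$

$$\Psi=\big(a(d-u)^2-1\big)|Z|^2+\big(\tfrac12+b(d-u)^4\big)|Z|^4.$$

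Let $n_1,n_2,n_3$ be unit vectors with sum zero, and let $\Gamma$ be the lattice they generate. The OD hexagons of [1], whose stability range is $1/2<d<5$, are

$$u=\sigma(x)=2\sum_j\cos(q\,n_j\cdot x).$$

A *critical field* is any finite sum $\sum A_ke^{ik\cdot x}$ with all $|k|=1$. A *ground state* is a global minimizer, among critical fields, of the reduced energy

$$V(Z)=\langle\Psi(\sigma,Z)\rangle. \tag{5}$$

This is the potential of the amplitude equations of [1], with all directions admitted.

Two unit vectors $k,k'$ are *partners* if $k'-k=q\ell$ with $\ell\in\Gamma$ and $0<|\ell|\le2$. A coupling that is quadratic in both fields links only partners. Suppose that

$$(\Lambda_o/\Lambda_z)^2\notin\{\tfrac14,\tfrac13,\tfrac34,1,\tfrac43,\tfrac74,\tfrac73,3,4,7,13\}. \tag{6}$$

Then each $k$ has at most one partner, and that partner is not $-k$ (see Methods). The unit circle thus splits into *blocks*: finitely many pairs of partners, and single wavevectors.

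We repeatedly use the *rhombus rule*: four vectors of equal length in the plane sum to zero only if they form two opposite pairs.

### Low order coupling energies

The five lowest order energies of [1] are

$$o^2|z|^2,\quad |\nabla o\cdot\nabla z|^2,\quad o^2|\nabla z|^2,\quad |\nabla o|^2|z|^2,\quad |\nabla o|^2|\nabla z|^2.$$

For a real linear combination $U$ of these, the reduced energy is $V=-H(Z)+\frac12\langle|Z|^4\rangle$, with $H(Z)=\langle|Z|^2-U(o,Z)/r_z\rangle$.

**Theorem 1.** *Let $o$ be any real field composed of a constant and the modes $\pm qn_j$, such as stripes or hexagons of any bias. Let $U$ be any real combination of the five energies. If (6) holds, every ground state has at most two modes and no pinwheels.*

*Proof.* Group each block with its negative and write

$$Z=\sum_cZ_c,\qquad Z_c=\xi_ce^{iY}+\zeta_ce^{-iY}\ne0.$$

For a pair $k,k'$, the functions $X=(k-k')\cdot x/2$ and $Y=(k+k')\cdot x/2$ are independent coordinates, and $\xi_c,\zeta_c$ are combinations of $e^{\pm iX}$. For a single wavevector, $Y=k\cdot x$ and $\xi_c,\zeta_c$ are constants. Define

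$$P_c=\langle|Z_c|^2\rangle,\qquad w_c=\langle Z_c^2\rangle=2\langle\xi_c\zeta_c\rangle,\qquad N_c=\big\langle(|\xi_c|^2+|\zeta_c|^2)^2\big\rangle^{1/2}.$$

Then $|w_c|\le P_c$. The function $|\xi_c|^2+|\zeta_c|^2$ is a nonnegative sinusoid with mean $P_c$. Hence $N_c^2\le\frac32P_c^2$, with equality only if $\xi_c$ and $\zeta_c$ have a common zero.

Let $h\ge0$ be the least constant such that $H(Z')\le h\langle|Z'|^4\rangle^{1/2}$ for all single-block fields $Z'$. The infimum of $V$ over such fields is $-h^2/2$.

We claim that $H(Z_c)\le hN_c$. Since $H(\bar Z)=H(Z)$,

$$H(Z_c)=H(\xi_ce^{iY})+H(\bar\zeta_ce^{iY}),$$

and both arguments lie in one block. For a single wavevector the claim follows at once.

On a pair with amplitudes $A,A'$, the form $H$ is real-linear in $P=|A|^2+|A'|^2$, $m=A\bar A'$ and $y=|A|^2-|A'|^2$. The triples that occur are those with $P=\sqrt{y^2+4|m|^2}$, and a sum of two satisfies $P\ge\sqrt{y^2+4|m|^2}$. Move $y$, in the direction that does not decrease $H$, until equality holds. This gives a single-block field with $|Z'|^2=|\xi_c|^2+|\zeta_c|^2$ and proves the claim.

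With $N=\sum N_c$ we obtain

$$V\ge-hN+\tfrac12\langle|Z|^4\rangle\ge-\tfrac12h^2+\tfrac12\big(\langle|Z|^4\rangle-N^2\big).$$

By the rhombus rule,

$$\langle|Z|^4\rangle=\sum_c\big(N_c^2+2\langle|\xi_c\zeta_c|^2\rangle\big)+\sum_{c\ne e}(2P_cP_e+w_c\bar w_e).$$

Rearranging gives

$$\begin{aligned}\langle|Z|^4\rangle-N^2={}&2\sum_c\big\langle|\xi_c\zeta_c-\tfrac12w_c|^2\big\rangle+\tfrac12\Big|\sum_cw_c\Big|^2\\&+\sum_{c\ne e}\Big[\tfrac12\big(P_cP_e+\operatorname{Re}w_c\bar w_e\big)+\big(\tfrac32P_cP_e-N_cN_e\big)\Big].\end{aligned}$$

Every term is nonnegative, so every term vanishes in a ground state.

If there were two or more components, then $\xi_c\zeta_c$ would be a constant of modulus $P_c/2>0$, while $\xi_c$ and $\zeta_c$ would have a common zero. So there is at most one component. For it $w_c=0$ and $\xi_c\zeta_c\equiv0$, and $Z$ lies in a single block. Its zero set is empty, a union of lines, or the plane. ∎

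### Product-type energy $U=\alpha o^2|z|^2+\tau o^4|z|^4$

For $0<q<2$, put

$$g=q/2,\qquad t=\sqrt{1-g^2},\qquad X_j=g\,n_j\cdot x,\qquad Y_j=t\,n_j^\perp\cdot x,$$

where $\perp$ denotes rotation by 90°. Consider all $\ell\in\Gamma$ with $|\ell|\le12$, and all sums $p$ of at most four vectors $\pm n_j^\perp$. We call $q$ *non-resonant* if (6) holds and

- (N1) $g\ell+tp=0$ only when $\ell=p=0$;
- (N2) $|g\ell+tp|=1$ only when $|\ell|=|p|=1$ and $\ell\perp p$.

Only finitely many $q$ are resonant, and all of them are algebraic (see Methods). The case $q=1$ studied in [1] is one of them. Define

$$D(d)=-2d^4+48d^3-252d^2+864d-1024.$$

On $[2,5]$ we have $D'\ge4(26d^2-126d+216)>0$, so $D\ge D(2)=48$.

**Theorem 2.** *Let $q\in(0,2)$ be non-resonant, $2<d<5$, and*

$$\frac1{d^2+4}<a<\frac1{d^2-2d+8}. \tag{7}$$

*(i) If $b>1/D(d)$, the ground states of (5) are exactly*

$$Z=\mathcal A\sum_{j=1}^3\cos X_j\;e^{i(s_jY_j+\phi_j)}, \tag{8}$$

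*with arbitrary signs $s_j=\pm1$, arbitrary phases $\phi_j$, and a fixed amplitude $\mathcal A>0$.*

*(ii) If $0\le b<1/D(d)$, the ground states are exactly the single terms of (8), with another fixed amplitude. They have no pinwheels.*

For $d=3$, case (i) reads $24/13<\alpha r_o/r_z<24/11$ and $\tau B^4>1/434$.

*Proof.* **Step 1: the quadratic term selects six pairs.** The Fourier coefficient of $\sigma^n$ at $q\ell$ is the number of $n$-step nearest-neighbor walks from $0$ to $\ell$ in $\Gamma$:

| $\lvert\ell\rvert^2$ | $1$ | $\sigma$ | $\sigma^2$ | $\sigma^3$ | $\sigma^4$ |
|---|---|---|---|---|---|
| 0 | 1 | 0 | 6 | 12 | 90 |
| 1 | 0 | 1 | 2 | 15 | 60 |
| 3 | 0 | 0 | 2 | 6 | 48 |
| 4 | 0 | 0 | 1 | 6 | 34 |

On single wavevectors, the form $\langle(d-\sigma)^2|Z|^2\rangle$ therefore has eigenvalue $d^2+6$. On a pair with $|\ell|^2=1,3,4$, this value is shifted by $\pm(2d-2)$, $\pm2$, $\pm1$ respectively.

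The pairs with $|\ell|=1$ are $\{s\,tn_j^\perp\pm gn_j\}$ with $s=\pm1$, and on them the symmetric combination has the lower eigenvalue. So the lowest eigenvalue is $d^2-2d+8$, and its eigenspace $\mathcal H$ consists of the fields

$$Z_0=\sum_jf_j\big(A_j^+e^{iY_j}+A_j^-e^{-iY_j}\big),\qquad f_j=\sqrt2\cos X_j.$$

All other eigenvalues are at least $d^2+4$.

**Step 2: all other modes vanish.** Write $Z=Z_0+Z_1$ with $Z_1\perp\mathcal H$, and let $W=\frac12+b(d-\sigma)^4>0$. By convexity,

$$W|Z|^4\ge W|Z_0|^4+4\operatorname{Re}\big(W|Z_0|^2Z_0\bar Z_1\big).$$

The function $W|Z_0|^2Z_0$ is a sum of terms $h_p(x)e^{itp\cdot x}$. Each $h_p$ is an even trigonometric polynomial with wavevectors $g\ell$, $|\ell|\le11$.

By (N2), its modes on the unit circle have $\ell=\pm n_j$ and $p=\pm n_j^\perp$. By evenness, the two signs of $\ell$ carry equal coefficients. The part on the unit circle thus lies in $\mathcal H$, and the last term has mean zero. Hence

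$$V(Z)\ge-\mu\langle|Z_0|^2\rangle+\langle W|Z_0|^4\rangle+\big(a(d^2+4)-1\big)\langle|Z_1|^2\rangle, \tag{9}$$

where $\mu=1-a(d^2-2d+8)$, with equality when $Z_1=0$. By (7), both $\mu$ and the last coefficient are positive. The ground states are therefore the minimizers in $\mathcal H$.

**Step 3: competition within $\mathcal H$.** Put

$$P_j=|A_j^+|^2+|A_j^-|^2,\qquad P=\sum_jP_j,\qquad w_j=2A_j^+A_j^-,$$

$$S=\langle Wf_1^4\rangle,\qquad C=\langle Wf_1^2f_2^2\rangle.$$

By (N1) and the rhombus rule, the $Y_j$ may be averaged as independent phases. This gives

$$K:=\langle W|Z_0|^4\rangle=S\sum_j\big(P_j^2+\tfrac12|w_j|^2\big)+C\sum_{j\ne l}(2P_jP_l+w_j\bar w_l).$$

If $S>2C$, write

$$K=2CP^2+C\Big|\sum_j w_j\Big|^2+(S-2C)\sum_j\big(P_j^2+\tfrac12|w_j|^2\big).$$

At fixed $P$, this is minimal exactly when all $P_j$ are equal and all $w_j=0$. Minimizing $-\mu P+K$ over $P$ yields (8), with

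$$\mathcal A^2=\frac{\mu}{S+4C},\qquad V_*=\min V=-\frac{3\mu^2}{4(S+4C)}.$$

If $S<2C$, write instead

$$K=SP^2+\tfrac S2\Big|\sum_j w_j\Big|^2+\big(C-\tfrac S2\big)\sum_{j\ne l}\big(2P_jP_l+\operatorname{Re}w_j\bar w_l\big).$$

Since $|w_j|\le P_j$, this is minimal at fixed $P>0$ exactly when only one of the six amplitudes is nonzero.

**Step 4: the threshold.** Let $W_m$ be the Fourier coefficient of $W$ at $q\ell$ with $|\ell|^2=m$. From $f_j^2=1+\cos(qn_j\cdot x)$ we get

$$S=\tfrac32W_0+2W_1+\tfrac12W_4,\qquad C=W_0+\tfrac52W_1+\tfrac12W_3.$$

By the table, the linear functional $S-2C$ takes the values $-\frac12,-3,-\frac{21}2,-54,-256$ on $1,\sigma,\dots,\sigma^4$. Expanding $(d-\sigma)^4$ gives

$$S-2C=\tfrac14\big(bD(d)-1\big).\qquad∎$$

### Interaction induced pinwheel quasicrystals

The patterns (8) form two classes of equal energy. In class $+$ the three signs $s_j$ agree, and in class $-$ they do not. Let $\lambda=t/(\sqrt3g)$.

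**Theorem 3.** *There are continuous functions $\rho_\pm$ on $[0,2]$, positive on $(0,2)$, with the following properties.*

*(i) If $0<q<2$ and $\lambda$ is irrational, every pattern (8) in class $\pm$ has pinwheel density $\rho_\pm(q)$. No nonzero translation preserves its set of pinwheels.*

*(ii) $\rho_-(0)\le\sqrt3$ and $\rho_-(2)=2\sqrt3$.*

The proof is in Methods. Since $\sqrt3<\pi<2\sqrt3$, for each tolerance there is an interval of wavelength ratios on which $\rho_-$ is within that tolerance of $\pi$. Theorems 2 and 3 both apply to all but countably many ratios in this interval, including every transcendental one.

At a saddle point of the OD map, one of the three cosines in (8) is $\pm1$ and the other two vanish. Pinwheels therefore avoid a fixed neighborhood of every OD saddle point. In contrast, the Ipsi-center crystal of [1] has half of its pinwheels at these points.

### Optima of the full field energy

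So far the OD map was fixed and $Z$ was confined to the critical circle. We now lift both restrictions.

Let $\mathcal K$ consist of the pairs $(\sigma,Z)$ with $Z$ as in (8), together with their translates and rotations. Consider a global minimizer of (1)–(3) over both fields, on a square torus of side $L$. Minimizers exist by the direct method in $H^2$.

Given $\eta,R>0$, call a point *exceptional* if, on the disc of radius $R$ around it, $(u,Z)$ has uniform distance at least $\eta$ from every member of $\mathcal K$. Let $\nu(\kappa,B,L)$ be the supremum, over minimizers, of the area fraction of exceptional points.

**Theorem 4.** *Assume the hypotheses of Theorem 2(i), and $d<15/4$. Then for all $\eta,R>0$,*

$$\lim_{\kappa\to0}\ \limsup_{B\to0}\ \limsup_{L\to\infty}\ \nu(\kappa,B,L)=0.$$

The proof is in Methods. In this limit, both the OD hexagons and the OP pattern (8) are outcomes of the joint optimization.

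## Discussion

**Summary of results.** Near threshold, the two-map model of [1] has aperiodic, pinwheel-rich optima. They occur for an open set of biases and coupling strengths, and for all but countably many $q\in(0,2)$. One scalar map is the fewest possible, because the uncoupled OP energy is minimized by plane waves. Outside the list (6), the lowest order energies alone give no ground state with pinwheels. Within the window (7), the required high order coupling is exactly $\tau B^4>1/D(d)$, up to the borderline value.

**Comparison to previous work.** The closest results are the detuned simulations of [2]. They show two-mode stripes with fracture lines, like those in Theorem 2(ii), and identify the resonance between their modes and OD stripes. Related oblique locking is known from spatially forced systems [7]. The simulations with detuned hexagons used only the high order gradient-type energy, so they do not conflict with our results. The general conclusion drawn from them, that two-map optima remain periodic, does not hold.

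It is classical that many modes coexist when cross-saturation is weaker than self-saturation [8]. This has been arranged through long-range interactions [5,6] and temporal forcing [9]. Quasicrystals can also be stabilized by triad resonances between two length scales [10]. Here the low order coupling selects three standing-wave envelopes. The weight $o^4$ in the high order coupling then reduces their overlap below the coexistence threshold.

**Limitations.** Our example does not explain the common design of [4]. Densities near $\pi$ require a tuned wavelength ratio and are established for only one of the two degenerate classes. We have not located a ratio at which $\rho_-=\pi$ exactly, nor shown that such a ratio has irrational $\lambda$ and is non-resonant. Theorem 4 is local and asymptotic and gives no rate. The density and aperiodicity statements concern its limiting patterns.

**Conclusions.** The periodicity of the optima found in [1,2] is not a general property of their model. Aperiodicity and a pinwheel density near $\pi$ do not, by themselves, exclude the local optimization of two maps.

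## Methods

### Resonant wavelength ratios

Suppose $k$ has two partners $k+q\ell$ and $k+q\ell'$. Three points of a circle are not collinear, so $0,\ell,\ell'$ form a triangle with circumradius $1/q$. If $\theta$ is the angle between $\ell$ and $\ell'$, then $q^{-2}=|\ell-\ell'|^2/(4\sin^2\theta)$. The possibilities are:

| $\lvert\ell\rvert^2,\lvert\ell'\rvert^2$ | 1, 1 | 3, 3 | 4, 4 | 1, 4 | 1, 3 | 3, 4 |
|---|---|---|---|---|---|---|
| $q^{-2}$ | 1/3, 1 | 1, 3 | 4/3, 4 | 1, 7/3 | 1, 7 | 1, 7/4, 13 |

If $-k$ is a partner of $k$, then $q|\ell|=2$ and $q^{-2}\in\{\frac14,\frac34,1\}$. Together these are the values in (6).

Conditions (N1) and (N2) involve finitely many pairs $(\ell,p)$. A nonzero pair violates (N1) for at most one value of $t/g$. For (N2), note that

$$|g\ell+tp|^2-1=g^2(|\ell|^2-1)+2gt\,\ell\cdot p+t^2(|p|^2-1).$$

Unless all three coefficients vanish, this is zero for at most two values of $t/g$. All these values are algebraic.

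### Pinwheel density and aperiodicity

We prove Theorem 3. Up to a nonvanishing factor, (8) equals $F(\omega+Mx)$, where $\omega\in\mathbb T^4=(\mathbb R/2\pi\mathbb Z)^4$ and

$$F(X_1,X_2,\psi_1,\psi_2)=\cos X_1\,e^{i\psi_1}+\cos X_2\,e^{i\psi_2}+\cos(X_1+X_2),$$

$$Mx=(X_1,\ X_2,\ s_1Y_1-s_3Y_3,\ s_2Y_2-s_3Y_3).$$

The first two rows of $M$ and the last two have determinants of modulus

$$\tfrac{\sqrt3}2g^2\qquad\text{and}\qquad\tfrac{\sqrt3}2t^2\,|s_1s_2+s_2s_3+s_3s_1|. \tag{10}$$

Both are nonzero for $0<q<2$. Since $\sqrt3\,n_j^\perp\in\Gamma$, these pairs of rows are rational bases of $g\,\mathbb Q\Gamma$ and $\lambda g\,\mathbb Q\Gamma$. For irrational $\lambda$, two consequences follow:

- The four rows are rationally independent, so $\omega+Mx$ equidistributes in $\mathbb T^4$ for every $\omega$.
- If $Mv\in2\pi\mathbb Q^4$, then both $g\,n_j\cdot v$ and $\lambda g\,n_j\cdot v$ lie in $2\pi\mathbb Q$, so $v=0$.

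**Existence and continuity of the density.** At a zero of $F$, its three terms form a triangle. The $\psi$-derivative of $F$ is invertible exactly when this triangle has nonzero area. Let $\Sigma$ be the set of such zeros. It is a smooth, bounded semialgebraic surface and so has finite area.

By Heron's formula, degenerate triangles occur only over a proper analytic subset of the $X$-torus. Over each $X$ there are at most two zeros. The exceptions are the finitely many $X$ where one cosine vanishes and the other two have equal modulus, and over these the zeros form a circle. So the zeros outside $\Sigma$ form a set of dimension at most one.

Let $N(\omega)$ count the simple zeros of $F(\omega+Mx)$ in the unit square. The fibers of an analytic map on a compact semianalytic set have a bounded number of connected components [11, Theorem 3.14]. Hence $N$ is bounded.

Apply Sard's theorem to the map $(y,x)\mapsto y-Mx$ on $\Sigma\times\mathbb R^2$. For almost every $\omega$, all zeros in the closed square are interior and simple and correspond to points of $\Sigma$. Near such an $\omega$, the function $N$ is constant. Thus $N$ is Riemann integrable.

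By equidistribution, the pinwheel density exists for every $\omega$ and equals $(2\pi)^2$ times the mean of $N$. By the area formula this is

$$\rho=\frac1{(2\pi)^2}\int_\Sigma\big|\det(T_y\Sigma,\,M)\big|\,dA(y), \tag{11}$$

where $T_y\Sigma$ stands for an orthonormal tangent basis.

The surface $\Sigma$ does not depend on $q$, so (11) is continuous on $[0,2]$. It equals $(2\pi)^2$ times the mean of $N$ at every such $q$. Rotations by 120° and complex conjugation show that it depends on the signs only through their class.

At $y_0=(0,0,2\pi/3,4\pi/3)\in\Sigma$, the $X$-derivative of $F$ vanishes. By (10), the integrand is then nonzero at $y_0$ when $t>0$. Hence $\rho_\pm>0$ on $(0,2)$.

**Absence of periods.** Let $v$ be a period of the pinwheel set. By equidistribution and the implicit function theorem, there are pinwheels $x_n$ with $\omega+Mx_n\to y_0$. Therefore $F$ vanishes on $y_0+G$, where $G$ is the closed subgroup generated by $Mv$.

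If $G$ is infinite, it contains a one-parameter subgroup. Then $F(y_0+s\xi)=0$ for all real $s$ and some $\xi\ne0$. The first derivative at $s=0$ gives $\xi_3=\xi_4=0$. The second gives

$$\xi_1^2e^{2\pi i/3}+\xi_2^2e^{4\pi i/3}+(\xi_1+\xi_2)^2=0.$$

The three squares must be equal, which forces $\xi=0$. So $G$ is finite, $Mv\in2\pi\mathbb Q^4$, and $v=0$.

**Endpoint values.** At $q=0$, the variables $X$ are constant in space. For almost every $X$ there are at most two zeros per $\psi$-cell, so (10) gives $\rho_-(0)\le\sqrt3$.

At $q=2$, the variables $\psi$ are constant. For almost every $\psi$, the equation $F=0$ confines $(\cos X_1,\cos X_2,\cos(X_1+X_2))$ to a line through the origin.

These triples are the off-diagonal entries of Gram matrices of three coplanar unit vectors. They form the boundary of the convex body of $3\times3$ correlation matrices, which has the origin in its interior. The line meets this boundary twice. Each boundary point has two preimages $\pm X$, except for four vertices, which the line misses for almost every $\psi$.

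There are thus four zeros per $X$-cell, all simple for almost every $\psi$. By (10), $\rho_-(2)=2\sqrt3$. ∎

### Ground states of the OD map

To prove Theorem 4 we pass to stationary random fields by averaging over translations, as is done for vortex energies in [12]. We write $\mathbb E$ for the expectation of a field's value at the origin.

Translations act unitarily on square-integrable random variables, with spectral projections $\Pi$. By the mean ergodic theorem, $\Pi(\{k\})$ is the $L^4$ limit of modulated spatial averages, so it maps $L^4$ to itself.

The following lemma extends the classical comparison of stripes and hexagons to such fields. It uses the rhombus rule in the manner of Zygmund [13].

**Lemma.** *Let $2<d<15/4$. Let $u$ be a real stationary field with $\mathbb Eu^4<\infty$ and $(q^2+\Delta)u=0$. Then*

$$\mathbb E\Phi(u)\ge\Phi_*:=\langle\Phi(\sigma)\rangle=6d-\tfrac{45}2.$$

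*Equality holds only if $u$ is almost surely a translated and rotated copy of $\sigma$.*

*Proof.* Cut the circle $|k|=q$ into six arcs of 60° whose endpoints are not atoms of the spectral measure. Suppose first that the spectrum avoids neighborhoods of the endpoints. Smooth Fourier multipliers then give $u=\sum_{j=1}^3(v_j+\bar v_j)$, where the $v_j$ belong to alternate arcs.

A product of band-limited stationary fields has expectation zero unless wavevectors from their spectra can sum to zero. Three vectors on the circle do so only at angles of 120°, and four only by the rhombus rule. Hence

$$\mathbb Eu^2=2\sum_j\mathbb E|v_j|^2,\qquad \mathbb Eu^3=12\operatorname{Re}\mathbb E\,v_1v_2v_3,$$

$$\mathbb Eu^4=6\sum_j\mathbb E|v_j|^4+24\sum_{i<j}\mathbb E|v_iv_j|^2.$$

For general $u$, remove shrinking neighborhoods of the endpoints with rescaled smooth bump multipliers. The removed part tends to zero in $L^4$, by the mean ergodic theorem. The fourth-moment identity, applied to differences, shows that the $v_j$ converge in $L^4$. So the decomposition and the identities persist, and each $v_j$ solves $(q^2+\Delta)v_j=0$.

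With $\beta_j=|v_j|$ and $s=\sum\beta_j^2$, we get $\mathbb E\Phi\ge\mathbb E\varphi$, where

$$\varphi=(6d-15)s-12d\,\beta_1\beta_2\beta_3+\tfrac32\sum_j\beta_j^4+6\sum_{i<j}\beta_i^2\beta_j^2.$$

We show that $(1,1,1)$, where $\varphi=\Phi_*$, is the only minimizer. If some $\beta_j=0$, then $\varphi\ge-\frac16\max(15-6d,0)^2>\Phi_*$. At an interior minimum, each $\beta_j^2$ solves

$$y^2-(2d-5+2s)y+2d\,\beta_1\beta_2\beta_3=0.$$

Suppose the $\beta_j$ are not all equal, say $\beta_1\ne\beta_2=\beta_3$. The sum of the roots gives $\beta_1^2+3\beta_2^2=5-2d<1$. Their product gives $\beta_1=2d>4$, a contradiction. On the diagonal, $\varphi'=90\beta(\beta-1)(\beta+1-2d/5)$, so the only positive local minimum is $\beta=1$.

Equality thus requires $|v_j|\equiv1$ and $v_1v_2v_3\equiv1$. Write $v_j=e^{i\theta_j}$. The Helmholtz equation gives $\Delta\theta_j=0$ and $|\nabla\theta_j|=q$. Then $0=\Delta|\nabla\theta_j|^2=2|\nabla^2\theta_j|^2$, so the $v_j$ are plane waves. Their product is 1, which makes $u$ a copy of $\sigma$. ∎

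### Theorem 2 for stationary fields

Let $(u,Z)$ be stationary, with $u$ almost surely a copy of $\sigma$, $(1+\Delta)Z=0$ and $\mathbb E|Z|^4<\infty$. Under the hypotheses of Theorem 2(i), we show that

$$\mathbb E\Psi\ge V_*,\quad\text{with equality only if }(u,Z)\in\mathcal K\text{ almost surely.} \tag{12}$$

The orientation of the hexagons is translation invariant. We may therefore condition on it and rotate it to the standard one. Write $u=2\sum\cos2X_j$, where now $X_j=gn_j\cdot x+\chi_j$ and $\sum\chi_j=0$. Choose $(\chi_1,\chi_2)$ uniformly among its four possible values modulo $2\pi$. Then the fields $e^{iX_j}$ and $Z$ are jointly stationary, and multiplication by $e^{iX_j}$ shifts spectra by $gn_j$.

A *mode* now means an eigenfunction of the translations, that is, a jointly stationary plane wave with random amplitude. Define $\mathcal H$ as before, with modes $A_j^\pm e^{\pm iY_j}$. The projection $Z_0$ of $Z$ is given by

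$$A_j^\pm e^{\pm iY_j}=\Pi(\{\pm tn_j^\perp\})(f_jZ),$$

so $Z_0$ and $Z_1$ lie in $L^4$. The first three steps of the proof carry over as follows.

1. A term of $(d-u)^2$ with wavevector $q\ell\ne0$ couples only the spectral parts at points with $|k|=|k+q\ell|=1$. The quadratic form thus has the same $2\times2$ blocks, and has eigenvalue $d^2+6$ on their complement.
2. The function $W|Z_0|^2Z_0$ is a finite sum of modes in $L^{4/3}$. For a mode $\zeta$ with wavevector $k$ and any $v\in L^4$, spatial averaging gives $\mathbb E\,\zeta\bar v=\mathbb E\,\zeta\,\overline{\Pi(\{k\})v}$. Terms off the unit circle therefore pair to zero with $Z_1$. So do the terms on it, because $\Pi(\{\pm tn_j^\perp\})(f_jZ_1)=0$.
3. A mode with nonzero wavevector has expectation zero. Hence $\mathbb E\,W|Z_0|^4=\mathbb EK$, with $K$ evaluated at the random amplitudes.

Inequality (9) becomes

$$\mathbb E\Psi\ge\mathbb E(-\mu P+K)+\big(a(d^2+4)-1\big)\mathbb E|Z_1|^2.$$

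Minimizing $-\mu P+K$ separately for each sample gives (12).

### Convergence of the minimizers

Suppose Theorem 4 fails. Then there are $c>0$ and a sequence $\kappa\to0$ with the following property. For each $\kappa$, there are minimizers with $B_n\to0$, arbitrarily large $L_n$, and exceptional fraction at least $c$.

Fix $\kappa$. Cutting off a member of $\mathcal K$ smoothly near the boundary of the square gives a competitor on the torus. For it, (4) equals $\Phi_*+\kappa^2V_*+O_{B,\kappa}(1/L)$. Choose $L_n$ so large that this error tends to zero.

Translate each minimizer by a uniformly random vector to obtain a stationary field on the plane. We have $\Phi\ge u^4/8-\text{const}$ and $\Psi\ge|Z|^4/4-1$. So the fourth moments are bounded, and

$$\mathbb E|(q^2+\Delta)u|^2\to0,\qquad\mathbb E|(1+\Delta)Z|^2\to0.$$

Interior elliptic estimates bound the expected squared $H^2$ norms on every disc. Since $H^2$ embeds compactly in $C^0$, the laws are tight for locally uniform convergence.

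Any limit law is stationary and satisfies both Helmholtz equations almost surely. The event that the origin is exceptional is closed, so it still has probability at least $c$. Because $\Phi$ and $\Psi$ are continuous and bounded below,

$$\mathbb E\Phi+\kappa^2\,\mathbb E\Psi\le\Phi_*+\kappa^2V_*.$$

The Lemma gives $\mathbb E\Phi\ge\Phi_*$. Together with $\Psi\ge-1$ and $V_*<0$, this yields

$$\mathbb E\Psi\le V_*,\qquad\mathbb E\Phi\le\Phi_*+\kappa^2.$$

These inequalities bound the fourth moments uniformly in $\kappa$. Let $\kappa\to0$ and apply the same compactness argument. We obtain a stationary solution of both Helmholtz equations with $\mathbb E\Phi\le\Phi_*$ and $\mathbb E\Psi\le V_*$, whose origin is exceptional with probability at least $c$.

By the Lemma, $u$ is almost surely a copy of $\sigma$. By (12), $(u,Z)\in\mathcal K$ almost surely, so the origin is almost surely not exceptional. This contradiction proves Theorem 4. ∎

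## References

1. Reichl L, Heide D, Löwel S, Crowley JC, Kaschube M, Wolf F (2012) Coordinated optimization of visual cortical maps (I) Symmetry-based analysis. PLoS Comput Biol 8: e1002466. arXiv:1102.3353.
2. Reichl L, Heide D, Löwel S, Crowley JC, Kaschube M, Wolf F (2012) Coordinated optimization of visual cortical maps (II) Numerical studies. PLoS Comput Biol 8: e1002756. arXiv:1201.4726.
3. Reichl L, Löwel S, Wolf F (2009) Pinwheel stabilization by ocular dominance segregation. Phys Rev Lett 102: 208101.
4. Kaschube M, Schnabel M, Löwel S, Coppola DM, White LE, Wolf F (2010) Universality in the evolution of orientation columns in the visual cortex. Science 330: 1113–1116.
5. Wolf F (2005) Symmetry, multistability, and long-range interactions in brain development. Phys Rev Lett 95: 208701.
6. Keil W, Wolf F (2011) Coverage, continuity, and visual cortical architecture. Neural Syst Circuits 1: 17.
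7. Manor R, Hagberg A, Meron E (2008) Wave-number locking in spatially forced pattern-forming systems. EPL 83: 10005.
8. Malomed BA, Nepomnyashchii AA, Tribelskii MI (1989) Two-dimensional quasiperiodic structures in nonequilibrium systems. Sov Phys JETP 69: 388–396.
9. Rucklidge AM, Silber M (2009) Design of parametrically forced patterns and quasipatterns. SIAM J Appl Dyn Syst 8: 298–347.
10. Lifshitz R, Petrich DM (1997) Theoretical model for Faraday waves with multiple-frequency forcing. Phys Rev Lett 79: 1261–1264.
11. Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. Publ Math IHÉS 67: 5–42.
12. Sandier E, Serfaty S (2012) From the Ginzburg–Landau model to vortex lattice problems. Commun Math Phys 313: 635–743.
13. Zygmund A (1974) On Fourier coefficients and transforms of functions of two variables. Studia Math 50: 189–201.
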